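# How Much Can the Tilted Gibbs Posterior Overfit?

Claude

*Autonomous unpublished manuscript*

## Abstract

The tilted Gibbs posterior of Aminian et al. (2025) samples a hypothesis according to its tilted empirical risk, with tilt $\gamma$ and inverse temperature $\alpha$. We ask how the tilt affects the generalization error of this algorithm, in the worst case over hypothesis spaces and priors.

For losses with a bounded $(1+\epsilon)$-th moment, we determine the answer up to constants, in high probability for every real tilt and in expectation for every $\gamma\ge-\alpha$. With $\alpha$ and $\gamma$ fixed and $n$ samples, the worst expected error has order $1/n$ for negative tilt, $n^{-\epsilon}$ for zero tilt, and $n^{-\epsilon/(2+\epsilon)}$ for positive tilt. For $\epsilon<1$, as the tilt becomes more negative, the error falls, rises, and falls again.

Under negative tilt we also prove a sharp change-of-measure inequality that needs no assumption on the loss, the prior, or the data. It bounds the expected error of every $[0,1]$-valued test loss by $2\max\{1,\alpha/|\gamma|\}/n$, and it gives guarantees under distribution shift with no complexity term.

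## 1 Introduction

The tilted empirical risk (TER) of Li et al. (2021) replaces the average training loss by a log-sum-exponential. A negative tilt discounts large losses, and a positive tilt emphasizes them. Aminian et al. (2025) gave generalization bounds for the TER under negative tilt and heavy-tailed losses. They also showed that minimizing the TER with KL regularization leads to a new algorithm, the *tilted Gibbs posterior*.

Their bound for this algorithm compares the population risk with the TER. That difference contains an offset which is present even for a fixed hypothesis, so the bound vanishes only as the tilt tends to zero. It leaves open whether tilting makes the algorithm overfit more or less. To settle this, we compare the population risk of the sampled hypothesis with its ordinary empirical risk. Our contributions are as follows.

- In Section 3, we show that a negative tilt limits overfitting with no assumptions at all. The worst expected error of a bounded test loss is $(1+o(1))\,\alpha/(|\gamma|n)$ when $\sqrt n\ll\alpha/|\gamma|\ll n$. For $\gamma\ge0$ it equals $1$.
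- In Section 4, we prove the main result: matching upper and lower bounds under a bounded $(1+\epsilon)$-th moment, jointly in the tilt, the temperature, the sample size, and the confidence level. They cover positive tilts with unbounded losses, a setting that Aminian et al. (2025) left open.
- In Section 5, we estimate the clean risk of the sampled hypothesis from shifted training data. This requires neither a finite hypothesis space nor moments under the training distribution.

## 2 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$, $\mu g=\int g\,d\mu$, and $g_h=g(h,\cdot)$. All functions are jointly measurable, and logarithms are natural. We fix $\epsilon\in(0,1]$ and put $p=1+\epsilon$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants depending only on $\epsilon$.

### 2.1 Problem Formulation

A *problem* consists of a hypothesis space $\mathcal H$ with a prior probability measure $\pi$, an instance space $\mathcal Z$ with a distribution $\mu$, and a loss $\ell:\mathcal H\times\mathcal Z\to[0,\infty)$. The training set is $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$.

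### 2.2 Risk Functions

The population risk is $R(h,\mu)=\mu\ell_h$. The TER is

$$
\widehat R_\gamma(h,S)=\frac1\gamma\log\Big(\frac1n\sum_{i=1}^n e^{\gamma\ell(h,Z_i)}\Big),
$$

and $\widehat R_0$ is the ordinary empirical risk. For a test loss $f\ge0$, define

$$
\mathrm{gen}^f(h,S)=\mu f_h-\frac1n\sum_{i=1}^n f(h,Z_i),\qquad \mathrm{gen}=\mathrm{gen}^\ell .
$$

**Learning algorithm:** Given $\alpha>0$ and $\gamma\in\mathbb R$, the hypothesis $H$ is one draw from the tilted Gibbs posterior

$$
P_S(dh)\propto e^{-\alpha\widehat R_\gamma(h,S)}\,\pi(dh).
$$

Probabilities and expectations are over both $S$ and $H$. For $\gamma\ne0$, put

$$
m=\alpha/|\gamma|,\qquad k=\max\{1,m\}.
$$

For $\gamma<0$, put $w=e^{\gamma\ell}\in(0,1]$ and $W(h)=\sum_i w(h,Z_i)$. Then $P_S(dh)\propto W(h)^m\pi(dh)$.

## 3 Generalization Bounds for Arbitrary Loss Functions

Mutual information cannot give an assumption-free bound here. Take $m=1$, $\gamma<0$, uniform distributions on $\mathcal H=\mathcal Z=[N]$, and $\ell(h,z)=M\mathbf 1\{h\ne z\}$. As $M\to\infty$, the algorithm returns a random training point, so $I(H;S)\ge\log(N/n)$ in the limit.

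We use instead the effect of deleting training points. A deletion can only decrease the normalizing constant of the posterior, and this yields the following inequality. Proofs for this section are in Appendix B.

**Proposition 3.1.** *Let $\gamma<0$ and $0<a\le1\le b$. Suppose that $r:\mathcal H\times\mathcal Z\to[a,b]$ satisfies $\mu r_h=1$ for all $h$. Then, in every problem,*

$$
\mathbb E\prod_{i=1}^n r(H,Z_i)\le (b/a)^k .
$$

*For any $\alpha>0$, $\gamma<0$, and $a<1<b$, no smaller constant is valid for all $n$, all problems, and all such $r$.*

For a hypothesis independent of the data, the expectation would equal $1$.

**Theorem 3.2.** *Let $\gamma<0$, let $f$ take values in $[0,1]$, and let $J\ge1$ be an integer. In every problem, with probability at least $1-\delta$,*

$$
\mathrm{gen}^f(H,S)\le\Big(1+\frac1J\Big)\frac kn+\sqrt{\frac{\log(J/\delta)}{2n}} .
$$

*The same expression with $\delta=1$ bounds $\mathbb E\,\mathrm{gen}^f(H,S)$.*

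Replacing $f$ by $1-f$ bounds the other tail. The next result shows that both the leading constant and the restriction to negative tilt are sharp.

**Proposition 3.3.** *Let $\mathsf B$ be the supremum of $\mathbb E\,\mathrm{gen}^f(H,S)$ over all problems and all $[0,1]$-valued $f$.*

1. *If $\gamma<0$ and $1\le m\le n$, then $\mathsf B\ge\frac mn\big(1-\sqrt{m/n}\big)^2$.*
2. *If $\gamma\ge0$, then $\mathsf B=1$ for every $\alpha>0$ and every $n$.*

**Convergence rate:** Under negative tilt, $J=1$ gives $\mathsf B\le2k/n$. Letting $J$ grow slowly gives $\mathsf B=(1+o(1))m/n$ whenever $m/\sqrt n\to\infty$ and $m/n\to0$.

## 4 Generalization Bounds for Heavy-Tailed Loss Functions

We now take the unbounded training loss itself as the test loss. Proofs for this section are in Appendix C.

**Assumption 4.1.** For some $\kappa>0$ and all $h\in\mathcal H$, we have $\mu\ell_h\le\kappa$ and $\mu\ell_h^{p}\le(2\kappa)^{p}$.

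Assumption 3.1 of Aminian et al. (2025), namely $\mu\ell_h^p\le\kappa^p$ for all $h$, implies this one. We bound the mean separately because it enters the answer exponentially. For $\gamma\kappa\ge-1$, our lower bounds also hold under their assumption.

Throughout this section, $1\le\alpha\kappa\le n$. Put $\eta=\alpha\kappa/n$ and $x=|\gamma|\kappa$, and define

$$
\Psi=\begin{cases}
\dfrac kn\,\min\Big\{e^{x},\dfrac nk\Big\}^{1/(1+\epsilon)}, & \gamma\kappa<-1,\\[3mm]
\eta\,\max\{x,\eta\}^{\epsilon-1}, & -1\le\gamma\kappa\le0,\\[2mm]
\min\Big\{\dfrac{x}{\log(1+x/\eta)},\ \eta^{1/(2+\epsilon)}\Big\}^{\epsilon}, & \gamma>0 .
\end{cases}
$$

Let $\mathsf G$ be the supremum of $\mathbb E\,\mathrm{gen}(H,S)$ over all problems satisfying Assumption 4.1. Let $\mathsf G_\delta$ be the least $B$ such that $\mathbb P(\mathrm{gen}(H,S)>B)\le\delta$ in all these problems.

The upper bound combines Proposition 3.1 with a second inequality, obtained by inserting points into the sample (Lemma A.3).

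**Proposition 4.2 (Upper bound).** *There is an absolute constant $C$ such that, for all $\gamma\in\mathbb R$ and $0<\delta\le1/2$,*

$$
\mathsf G\le C\kappa\Psi,\qquad \mathsf G_\delta\le C\kappa\Big[\Psi+\Big(\frac{\log(1/\delta)}n\Big)^{\epsilon/(1+\epsilon)}\Big].
$$

**Proposition 4.3 (Lower bound).** *If $\gamma\ge-\alpha$, then $\mathsf G\ge c\,\epsilon^2\kappa\Psi$ for an absolute constant $c>0$. Finite hypothesis spaces with uniform priors suffice.*

These two propositions lead to the main result.

**Theorem 4.4.** *There is $\delta_0>0$, depending only on $\epsilon$, such that for every $\gamma\in\mathbb R$ and $e^{-n}\le\delta\le\delta_0$,*

$$
\mathsf G_\delta\asymp\kappa\Big[\Psi+\Big(\frac{\log(1/\delta)}n\Big)^{\epsilon/(1+\epsilon)}\Big].
$$

*Moreover, $\mathsf G\asymp\kappa\Psi$ for every $\gamma\ge-\alpha$.*

**Convergence rate:** Fix $\alpha$, $\kappa$, and $\gamma\ge-\alpha$, and let $n\to\infty$. The sign of the tilt determines the rate.

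| Tilt | $\gamma<0$ | $\gamma=0$ | $\gamma>0$ |
|---|---|---|---|
| Order of $\mathsf G$ | $n^{-1}$ | $n^{-\epsilon}$ | $n^{-\epsilon/(2+\epsilon)}$ |

A fixed negative tilt therefore gives the rate $1/n$ even when the variance is infinite. A fixed positive tilt still generalizes, although $\mu e^{\gamma\ell_h}$ may be infinite. Its exact rate under a second-moment bound is $n^{-1/3}$.

**Choice of tilt:** Suppose that $\epsilon<1$ and $\log n\ll\alpha\kappa\ll n$. As a negative tilt grows in magnitude, $\mathsf G/\kappa$ passes through four regimes.

1. It stays at order $\eta^\epsilon$ while $x\le\eta$.
2. It falls like $\eta x^{\epsilon-1}$, reaching $\eta$ at $x=1$.
3. It rises like $\eta e^{x/p}/x$ until $e^x=x/\eta$.
4. It falls like $(\eta/x)^{\epsilon/p}$, reaching $n^{-\epsilon/p}$ at $\gamma=-\alpha$.

The peak between the last two regimes is higher than the error with no tilt.

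**Comparison with Aminian et al. (2025):** Their Theorem 6.3 bounds the mean of $R-\widehat R_\gamma$, which dominates $\mathrm{gen}$ for $\gamma<0$. It uses a moment condition averaged over $H$, whereas ours is uniform in $h$. They obtain the rate $O(n^{-\epsilon})$ with $|\gamma|$ of order $1/n$. Under Assumption 4.1, this rate is exact for $\mathrm{gen}$ at such tilts, and the untilted posterior already attains it. Tilting improves the order only once $|\gamma|\gg\alpha/n$.

## 5 Robustness of the Tilted Gibbs Posterior

Suppose that the algorithm is trained on $\hat S\sim\tilde\mu^{\otimes n}$ and tested on $\mu$. Put $\tau=\sup_A|\mu(A)-\tilde\mu(A)|$. We estimate the clean risk of $H$ by a TER on the same training set, whose tilt need not equal the training tilt. The proof is in Appendix D.

**Theorem 5.1.** *Let $\gamma<0$, and assume that $\mu\ell_h^p\le\kappa_u^p$ for all $h$. Let $\rho$ satisfy*

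$$
\tau+\frac{k+\log(2/\delta)}n\le\rho\le\frac1{16},
$$

*and put $\lambda=\rho^{1/p}/\kappa_u$. With probability at least $1-\delta$,*

$$
\big|R(H,\mu)-\widehat R_{-\lambda}(H,\hat S)\big|\le7\kappa_u\,\rho^{\epsilon/(1+\epsilon)} .
$$

When $\gamma=-\lambda$, this bounds the tilted generalization error of Aminian et al. (2025). Their robustness theorems apply to general algorithms, but they involve $\log\mathrm{card}(\mathcal H)$ or $I(H;\hat S)$, and they require moments under $\tilde\mu$.

**Robustness and generalization:** At fixed $\alpha$, the smallest admissible $\rho$ can only decrease as the training tilt becomes more negative. The dependence on $k/n$ cannot be improved in general. Indeed, $\widehat R_{-\lambda}\le\widehat R_0$, and $\Psi=(k/n)^{\epsilon/p}$ once $x>\max\{1,\log(n/k)\}$.

## 6 Related Works

**Gibbs posteriors:** Aminian et al. (2021) obtain the rate $1/n$ for the untilted posterior under a sub-Gaussian condition. Maurer (2024) proves the single-draw bound $\alpha/n+\sqrt{\log(1/\delta)/(2n)}$ for losses in $[0,1]$. He also treats general log-densities with bounded or sub-Gaussian differences. Theorem 3.2 has the same form without either condition.

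Harel et al. (2025) allow an unbounded training loss and a bounded test loss. Their bound on the posterior-averaged error is $\sqrt{(\alpha\,\pi[\widehat R_0]+\log(n/\delta))/(2n)}$. One step of our proof for positive tilt resembles their argument, in that a bounded potential controls a density ratio.

**Heavy-tailed losses:** The PAC-Bayesian bounds of Rodríguez-Gálvez et al. (2024) scale as $(\mathrm{KL}/n)^{\epsilon/(1+\epsilon)}$, apart from confidence and logarithmic terms. With a divergence of order $\alpha\kappa$, this is $\eta^{\epsilon/(1+\epsilon)}$. Theorem 4.4 replaces this term by $\eta^\epsilon$ at zero tilt and by $\eta$ at $\gamma=-1/\kappa$. We know of no earlier matching bounds for the tilted Gibbs posterior.

**Stability and compression:** Lemma A.2 is a leave-one-out argument in the manner of Bousquet and Elisseeff (2002). The idea behind Proposition 3.1, comparing an algorithm with its runs on subsamples, comes from stable sample compression (Bousquet et al., 2020; Campi and Garatti, 2023).

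For deterministic stable schemes of size $k$, Hanneke and Kontorovich (2021) prove an agnostic bound of order $\sqrt{(k+\log(1/\delta))/n}$. Garatti and Campi (2026) obtain $k/n+O(n^{-1/2})$ at fixed confidence for permutation-invariant schemes and binary losses. Randomized stable schemes that fit the sample are treated by da Cunha et al. (2025).

When $\gamma<0$ and $m$ is an integer, expanding $W^m$ shows that the tilted Gibbs posterior draws $m$ training points with probability proportional to their marginal likelihood, and then conditions on them. It is thus a weighted relative of the bagged posterior (Huggins and Miller, 2019). This explains why $k$ behaves like a compression size.

## 7 Conclusion

We determined how much the tilted Gibbs posterior can overfit. Under negative tilt, the ratio $\alpha/|\gamma|$ controls every bounded test loss, with no further assumption. Under a bounded $(1+\epsilon)$-th moment, the worst-case error follows the explicit, non-monotone curve $\Psi$. When $\epsilon<1$, a moderate negative tilt improves on the untilted posterior by a power of $n$. A fixed positive tilt is worse by a power of $n$ for every $\epsilon$.

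## 8 Future Works

**Excess risk:** Our results concern the gap between test and training loss. A fixed tilt also changes the objective being minimized, and the best balance between these effects remains to be found.

**Remaining cases:** For $\gamma<-\alpha$, our high-probability bounds match, but we prove only the upper bound in expectation. It would also be useful to replace Assumption 4.1 by an averaged moment condition.

## References

- G. Aminian, A. R. Asadi, T. Li, A. Beirami, G. Reinert, and S. N. Cohen. Generalization and robustness of the tilted empirical risk. ICML, 2025. arXiv:2409.19431.
- G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. NeurIPS, 2021.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
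- O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- M. C. Campi and S. Garatti. Compression, generalization and learning. JMLR, 2023.
- A. da Cunha, K. G. Larsen, and M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. ALT, 2025.
- S. Garatti and M. C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.
- S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. ALT, 2021.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.
- J. H. Huggins and J. W. Miller. Robust inference and model criticism using bagged posteriors. arXiv:1912.07104, 2019.
- T. Li, A. Beirami, M. Sanjabi, and V. Smith. Tilted empirical risk minimization. ICLR, 2021.
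- A. Maurer. Generalization of Hamiltonian algorithms. arXiv:2405.14469, 2024.
- B. Rodríguez-Gálvez, O. Rivasplata, R. Thobaben, and M. Skoglund. A note on generalization bounds for losses with finite moments. arXiv:2403.16681, 2024.

# Appendix

## A Technical Tools

**Lemma A.1.**

1. *For $y\ge0$, we have $e^{-y}\le1-y+y^p$. Hence $\mu e^{-\theta g}\le\exp(-\theta\mu g+\theta^p\mu g^p)$ for $\theta\ge0$ and nonnegative $g\in L^p(\mu)$.*
2. *Two bounded nonincreasing functions of one real random variable have nonnegative covariance. Consequently, reweighting a law by a nondecreasing function cannot increase the mean of a nonincreasing function.*
3. *If $X_1,\dots,X_n\in[0,1]$ are i.i.d. with mean $\xi>0$, then*

$$
\mathbb P\Big(\sum_{i=1}^nX_i<\frac{n\xi}2\Big)\le e^{-n\xi/8},\qquad \mathbb E\frac1{1+\sum_{i=2}^nX_i}\le\frac1{n\xi}.
$$

*Proof.* Part 1, also used by Aminian et al. (2025), follows from $e^{-y}\le1-y+y^2/2$ for $y\le1$ and from $y^p\ge y$ for $y\ge1$. Part 2 is Chebyshev's association inequality, and the first bound in part 3 is the multiplicative Chernoff bound (Boucheron et al., 2013).

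For the second bound, use $1/(1+y)=\int_0^1s^y\,ds$ and $s^{X_i}\le1-(1-s)X_i$. The mean is then at most $\int_0^1(1-(1-s)\xi)^{n-1}ds\le1/(n\xi)$. ∎

The next two lemmas share the following setting. Let $u:\mathcal H\times\mathcal Z\to[0,\infty)$, and let $\phi:[0,\infty)\to[0,1]$ be nonincreasing. For a finite sequence $s$ in $\mathcal Z$, put

$$
U_s(h)=\sum_{z\in s}u(h,z),\qquad d_s(h)=\frac{\phi(U_s(h))}{\pi[\phi(U_s)]}.
$$

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, so that $\pi[d_s]\le1$ always. We assume that $\phi(U_s(h))>0$ when $|s|\le n$, and that $H$ is drawn from $d_S\,\pi$. Finally, $g\ge0$ is a test loss with $\mu g_h\le\bar g<\infty$ for all $h$.

**Lemma A.2 (Inserting one point).** *Let $S'=(Z_2,\dots,Z_n)$, $Q=d_{S'}\pi$, and $V=\phi(U_S)/\phi(U_{S'})$. Then*

$$
\mathbb E\,\mathrm{gen}^g(H,S)\le\mathbb E\,Q\big[(g(\cdot,Z_1)+\bar g)(1-V)\big].
$$

*Proof.* Put $P=d_S\pi$. Since $V\le1$, we have $P=VQ/Q[V]\ge VQ$. Hence $Q[F]-P[F]\le Q[F(1-V)]$ for every nonnegative $Q$-integrable $F$. Take

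$$
F(h)=g(h,Z_1)+\bar g-\mu g_h\le g(h,Z_1)+\bar g .
$$

Since $Q$ is independent of $Z_1$, we have $\mathbb E\,Q[F]=\bar g$. By exchangeability, $\mathbb E\,P[F]=\bar g-\mathbb E\,\mathrm{gen}^g(H,S)$. ∎

**Lemma A.3 (Inserting many points).** *Suppose that $\mathcal A\subseteq\mathcal H\times\mathcal Z^n$, $v:\mathcal H\times\mathcal Z\to[0,1]$, and $L\in[0,\infty]$ satisfy*

$$
\phi\big(U_s(h)+U_{s'}(h)\big)\ge\phi(U_s(h))\prod_{z\in s'}v(h,z)\qquad\text{whenever }(h,s)\in\mathcal A,\ |s'|\le L. \tag{1}
$$

*Assume that $\mu g_h^p\le4$ for all $h$, and put $B=\sup_h\mu[(g_h+\bar g)(1-v_h)]$. Let $t>0$ and $\theta=(t/n)^{1/p}$. If $\theta\bar g\le\min\{1/2,L/(4n)\}$, then*

$$
\mathbb P\big((H,S)\in\mathcal A,\ \mathrm{gen}^g(H,S)>8B+5\theta^\epsilon\big)\le2e^{-t}.
$$

*Proof.* If $\mu v_h<1/2$ for some $h$, then $\mathrm{gen}^g\le\bar g\le2B$, and there is nothing to prove. Assume otherwise, and put $j=\lfloor4n\theta\bar g\rfloor\le L$.

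Fix $h$. Draw $Z_1',Z_2',\dots$ independently from $\mu$, and accept each $Z_i'$ independently with probability $e^{-\theta g(h,Z_i')}$. The acceptance rate is

$$
A_h=\mu e^{-\theta g_h}\ge1-\theta\bar g\ge1/2.
$$

Let $S^*$ consist of the first $n$ accepted points. Let $D$ be the number of rejections before the $n$-th acceptance. The points of $S^*$ are i.i.d. with law $e^{-\theta g_h}\mu/A_h$. They are independent of $D$, of the rejected points, and of the points after the $n$-th acceptance.

On $\{D\le j\}$, the sequence $S^+=(Z_1',\dots,Z_{n+j}')$ consists of $S^*$, $D$ rejected points, and $j-D$ later points. Given $D$, the latter two groups consist of independent points, with laws $(1-e^{-\theta g_h})\mu/(1-A_h)$ and $\mu$ respectively. Let $\bar v$ be the mean of $v_h$ under the first law, with $\bar v=1$ if $A_h=1$.

Insertion can only decrease the denominator of $d_s$. Therefore (1) gives

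$$
\mathbb E\,d_{S^+}(h)\ge\mathbb E\big[d_{S^*}(h)\mathbf 1_{\mathcal A}(h,S^*)\big]\cdot\mathbb E\big[\mathbf 1\{D\le j\}\,\bar v^D\big]\cdot(\mu v_h)^j . \tag{2}
$$

We bound the last two factors. Since $\mathbb ED=n(1-A_h)/A_h\le2n\theta\bar g$, Markov's inequality gives $\mathbb P(D\le j)\ge1/2$. Since $D$ is negative binomial,

$$
\mathbb E\,\bar v^D=\Big(1+\frac{\mu[(1-e^{-\theta g_h})(1-v_h)]}{A_h}\Big)^{-n}\ge\exp\big(-2n\theta\,\mu[g_h(1-v_h)]\big).
$$

Since $1-y\ge e^{-2y}$ on $[0,1/2]$, we also have $(\mu v_h)^j\ge\exp(-8n\theta\bar g\,\mu[1-v_h])$. By Lemma A.1(2), the product of the last two factors in (2) is at least $\frac12e^{-8n\theta B}$.

Now integrate (2) against $\pi$. The law of $S^+$ does not depend on $h$, so the left side integrates to at most $1$. Writing the law of $S^*$ through its density, we obtain

$$
\mathbb E\Big[\mathbf 1_{\mathcal A}(H,S)\,A_H^{-n}\,e^{-\theta\sum_ig(H,Z_i)}\Big]\le2e^{8n\theta B}.
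$$

Lemma A.1(1) then gives $\mathbb E[\mathbf 1_{\mathcal A}\,e^{n\theta\,\mathrm{gen}^g}]\le2\exp(8n\theta B+4n\theta^p)$. Markov's inequality and $n\theta^p=t$ finish the proof. ∎

## B Proofs and Details of Section 3

### Proof of Proposition 3.1

*Upper bound.* For nonempty $I\subseteq[n]$, put $W_I(h)=\sum_{i\in I}w(h,Z_i)$ and $\varphi_I=W_I^m/\pi[W_I^m]$. Put $W_\emptyset=\varphi_\emptyset=0$. Since $W_I\le W$,

$$
\varphi_I\ge(W_I/W)^m\,\varphi_{[n]}\ge(W_I/W)^k\,\varphi_{[n]} .
$$

Fix $h$, and draw $S$ from $(r_h\mu)^{\otimes n}$. Given $S$, place each index $i$ in $I$ independently, with probability $a/r(h,Z_i)\ge a/b$. Write $\mathbb E_h$ for expectation in this experiment. Since $k\ge1$, Jensen's inequality gives $\mathbb E_h[(W_I(h)/W(h))^k\mid S]\ge(a/b)^k$. Hence

$$
\mathbb E_h\,\varphi_{[n]}(h)\le(b/a)^k\,\mathbb E_h\,\varphi_I(h).
$$

Each index is retained with overall probability $a$, and a retained point has law $\mu$. Thus the law of $(I,(Z_i)_{i\in I})$ does not depend on $h$, and $\int\mathbb E_h\,\varphi_I(h)\,\pi(dh)\le1$. The integral of the left side against $\pi$ is $\mathbb E\prod_ir(H,Z_i)$.

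*Sharpness.* Let $\pi$ be uniform on $[N]$. On $\mathcal Z=\{0\}\cup[N]$, put $\mu(0)=1-q$ and $\mu(j)=q/N$ for $j\in[N]$. Take $\ell(h,z)=M\mathbf 1\{z\ne h\}$.

Set $r(h,h)=b$ and $r(h,j)=a$ for $j\in[N]\setminus\{h\}$. The condition $\mu r_h=1$ determines $r(h,0)$. This value lies in $[a,b]$ when $q>0$ is small enough in terms of $a$ and $b$.

Let $n_j$ count the occurrences of $j$ in $S$. By symmetry, with $0/0=0$,

$$
\liminf_{M\to\infty}\ \mathbb E\prod_ir(H,Z_i)\ge N\,\mathbb E_1\frac{n_1^m}{\sum_{j=1}^Nn_j^m}.
$$

For $m\ge1$, let $n\to\infty$. The right side tends to $Nb^m/(b^m+(N-1)a^m)$, which tends to $(b/a)^m$ as $N\to\infty$.

For $m<1$, the ratio is at least $\mathbf 1\{n_1=1\}/\sum_{j\ge1}n_j$. Letting $N\to\infty$ first gives the lower bound

$$
nbq\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,aq)}=\frac ba\big(1-(1-aq)^n\big).
$$

This tends to $b/a$ as $n\to\infty$. ∎

### Proof of Theorem 3.2

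Fix $\theta>0$, and put $A_h=\mu e^{-\theta f_h}$. Partition $\mathcal H$ into $J$ cells so that $-\log A_h\in[(j-1)\theta/J,\,j\theta/J]$ on the $j$-th cell.

For each cell, apply Proposition 3.1 with $r=e^{-\theta f}/A_h$ on that cell and $r=1$ elsewhere. We may take $a=e^{-\theta+(j-1)\theta/J}$ and $b=e^{j\theta/J}$. Hoeffding's lemma gives $A_h\le e^{-\theta\mu f_h+\theta^2/8}$. Summing over the cells, we obtain

$$
\mathbb E\,e^{n\theta\,\mathrm{gen}^f(H,S)}\le J\exp\big((1+1/J)k\theta+n\theta^2/8\big).
$$

Apply Markov's inequality for the tail and Jensen's inequality for the mean, and optimize over $\theta$. ∎

### Proof of Proposition 3.3

Let $\mu$ be uniform on $[N]$, and let $\mathcal H=\{0,1\}^N$. Under the prior, the coordinates are independent and equal $0$ with probability $\rho\in(0,1)$. Take $f(h,z)=h_z$ and $\ell=Mf$.

Coordinates outside the sample retain their prior law. As $N\to\infty$, we therefore have $\mathbb E\,\mu f_H\to1-\rho$. Also, the sample points are distinct with probability tending to $1$.

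For $\gamma\ge0$, the TER equals $0$ if all $h_{Z_i}$ vanish, and is at least $M/n$ otherwise. As $M\to\infty$, the empirical mean of $f$ thus tends to $0$ in expectation. Letting $\rho\to0$ proves part 2.

For $\gamma<0$, put $\xi_i=1-H_{Z_i}$ and $K=\sum_i\xi_i$. As $N,M\to\infty$, the law of $\xi$ tends to $\mathrm{Bernoulli}(\rho)^{\otimes n}$ reweighted by $K^m$. Under this limiting law, flipping the first coordinate gives

$$
\rho\,\mathbb P(\xi_1=0)=(1-\rho)\,\mathbb E[\xi_1(1-1/K)^m].
$$

Using symmetry and $(1-1/K)^m\le K/(K+m)$, the limiting error is

$$
\mathbb E\xi_1-\rho=\frac{1-\rho}n\,\mathbb E\big[K\big(1-(1-1/K)^m\big)\big]\ge\frac{(1-\rho)m}n\Big(1-\mathbb E\frac m{K+m}\Big).
$$

Since $m\ge1$, parts 2 and 3 of Lemma A.1 bound the last expectation by $m/(n\rho)$. Take $\rho=\sqrt{m/n}$ if $m<n$. The case $m=n$ is trivial. ∎

## C Proofs and Details of Section 4

Replacing $(\ell,\alpha,\gamma)$ by $(\ell/\kappa,\alpha\kappa,\gamma\kappa)$ leaves the posterior unchanged, so we take $\kappa=1$. Then

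$$
\mu\ell_h\le1,\qquad\mu\ell_h^\epsilon\le1,\qquad\mu\ell_h^p\le4,\qquad\mathrm{gen}\le1,\qquad 1/n\le\eta\le1,
$$

and $m/n=\eta/x$ when $\gamma\ne0$. For $\gamma\ge0$, define

$$
M_1=\frac{\log(1+x/\eta)}x,\qquad M_2=\eta^{-1/(p+1)},
$$

with $M_1=1/\eta$ at $\gamma=0$. For these tilts, $\Psi=\max\{M_1,M_2\}^{-\epsilon}$.

### C.1 Proof of Proposition 4.2

For $t>0$, put $\theta=(t/n)^{1/p}$. We prove that

$$
\mathbb E\,\mathrm{gen}\le C\Psi,\qquad\mathbb P\big(\mathrm{gen}>C(\Psi+\theta^\epsilon)\big)\le4e^{-t}. \tag{3}
$$

Taking $t=\log(4/\delta)$ then gives the proposition.

**Step 1: nonnegative tilt, the bound $M_1^{-\epsilon}$.** For $\gamma>0$, take $u=(e^{x\ell}-1)/x$ and $\phi(U)=(1+xU/n)^{-m}$. For $\gamma=0$, take $u=\ell$ and $\phi(U)=e^{-\eta U}$. In both cases $P_S=d_S\pi$ and $(\log\phi)'\ge-\eta$. Hence (1) holds everywhere, with $v=e^{-\eta u}$ and $L=\infty$.

As a function of $\ell$, the quantity $\eta u$ is convex, vanishes at $0$, and equals $1$ at $M_1$. Therefore

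$$
1-v\le\min\{1,\ell/M_1\}\le(\ell/M_1)^\epsilon .
$$

With $g=\ell$ and $\bar g=1$, we get $B\le5M_1^{-\epsilon}$. Since $V\ge v(\cdot,Z_1)$, Lemmas A.2 and A.3 give

$$
\mathbb E\,\mathrm{gen}\le5M_1^{-\epsilon},\qquad\mathbb P(\mathrm{gen}>40M_1^{-\epsilon}+5\theta^\epsilon)\le2e^{-t}.
$$

Lemma A.3 requires $\theta\le1/2$, but for larger $\theta$ the event is empty.

**Step 2: positive tilt, the bound $M_2^{-\epsilon}$.** At $\gamma=0$ we have $M_1\ge M_2$, so Step 1 suffices there. For $\gamma>0$, define an auxiliary posterior $\tilde P_S$ through

$$
\tilde\phi(U)=\min\{\phi(U),e^{-\alpha M_2}\}=\max\{1+xU/n,\,e^{xM_2}\}^{-m}.
$$

Since $\tilde\phi\le\phi\le e^{\alpha M_2}\tilde\phi$, we have $P_S\le e^{\alpha M_2}\tilde P_S$.

The function $\log\tilde\phi$ is Lipschitz with constant $\eta e^{-xM_2}$. Thus (1) holds for $\tilde\phi$ with $v=\exp(-\eta e^{-xM_2}u)$. If $\ell\le M_2$, then $u\le\ell e^{xM_2}$, so $1-v\le\eta\ell\le\ell/M_2$. Hence $1-v\le(\ell/M_2)^\epsilon$ everywhere. The tail bound of Step 1 therefore holds under $\tilde P_S$, with $M_2$ in place of $M_1$.

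Apply that bound at $t+\alpha M_2$, and use $\alpha M_2/n=M_2^{-p}$. Under the original posterior, this gives

$$
\mathbb P(\mathrm{gen}>45M_2^{-\epsilon}+5\theta^\epsilon)\le2e^{-t}.
$$

Integrating the tail gives $\mathbb E\,\mathrm{gen}\le45M_2^{-\epsilon}+Cn^{-\epsilon/p}$. Since $n^{-\epsilon/p}\le M_2^{-\epsilon}$, we have proved (3) for $\gamma\ge0$.

**Step 3: two estimates for negative tilt.** Take $u=1-w$ and $\phi(U)=(1-U/n)_+^m$, so that again $P_S=d_S\pi$. Jensen's inequality gives $\mu w_h\ge e^{-x}$. Let $g$ be any test loss with

$$
0\le g\le\ell,\qquad\mu g_h\le\bar g:=4e^{-x\epsilon/p}\quad\text{for all }h.
$$

For the expectation, put $Y(h)=1+\sum_{i\ge2}w(h,Z_i)$. In Lemma A.2, we have $Q\propto Y^m\pi$ and

$$
V=\Big(1-\frac{1-w(\cdot,Z_1)}Y\Big)^m.
$$

Hence $1-V\le\big(k(1-w(\cdot,Z_1))/Y\big)^\sigma$ for every $\sigma\in(0,1]$. By Lemma A.1, $\mathbb E\,Q[1/Y]\le\mathbb E\,\pi[1/Y]\le e^x/n$. Integrating first over $Z_1$ and then using Jensen's inequality, we get

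$$
\mathbb E\,\mathrm{gen}^g\le\Big(\frac{ke^x}n\Big)^\sigma\sup_h\mu\big[(g_h+\bar g)(1-w_h)^\sigma\big]. \tag{4}
$$

For the tail, take $\mathcal A=\{W(h)\ge ne^{-x}/2\}$ and $L=ne^{-x}/4$. On $\mathcal A$, inserting a sequence $s'$ of length at most $L$ multiplies $\phi$ by $(1-U_{s'}/W)^m$, where $U_{s'}/W\le1/2$. Thus (1) holds with

$$
v=\exp\big(-4(m/n)e^x(1-w)\big).
$$

By parts 2 and 3 of Lemma A.1,

$$
\mathbb P((H,S)\notin\mathcal A)\le\mathbb E\,\pi(W<ne^{-x}/2)\le\exp(-ne^{-x}/8).
$$

If $64\theta\le e^{-x/p}$, then $\theta\bar g\le e^{-x}/16=L/(4n)$ and $t\le ne^{-x}/64$. So Lemma A.3 applies, and the last probability is at most $e^{-t}$. If instead $64\theta>e^{-x/p}$, then $\mathrm{gen}^g\le\bar g\le256\theta^\epsilon$. In both cases,

$$
\mathbb P(\mathrm{gen}^g>8B+256\theta^\epsilon)\le3e^{-t}. \tag{5}
$$

**Step 4: $-1\le\gamma<0$.** Here $k=m$ and $1\le\bar g\le4$, so we may take $g=\ell$. Note that $1-w\le\min\{1,x\ell\}$.

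Use (4) with $\sigma=1$ if $x\ge\eta$, and with $\sigma=\epsilon$ otherwise. In both cases, $\mathbb E\,\mathrm{gen}\le8e\Psi$. The same two cases give

$$
1-v\le\min\big\{1,\,4e(\eta/x)\min\{1,x\ell\}\big\}\le4e\Psi\ell^\epsilon .
$$

Thus $B\le32e\Psi$, and (5) proves (3).

**Step 5: $\gamma<-1$.** Put $M=\min\{e^x,n/k\}^{1/p}$, so that $\Psi=kM/n$. Write $\ell=f+g$, with $f=\min\{\ell,M\}$ and $g=(\ell-M)_+$.

The ratio $e^{-\theta f}/\mu e^{-\theta f_h}$ lies in $[e^{-\theta M},e^{\theta M}]$. Proposition 3.1 and Lemma A.1(1) give

$$
\mathbb E\,e^{n\theta\,\mathrm{gen}^f}\le\exp(2k\theta M+4n\theta^p).
$$

Hence $\mathbb P(\mathrm{gen}^f>2\Psi+5\theta^\epsilon)\le e^{-t}$. Jensen's inequality with $\theta\to0$ gives $\mathbb E\,\mathrm{gen}^f\le2\Psi$.

For the remainder, $\mu g_h\le M^{-\epsilon}\mu\ell_h^p\le4M^{-\epsilon}$. There are two cases.

- If $M^p=n/k$, then $\mathrm{gen}^g\le4M^{-\epsilon}=4\Psi$ always.
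- If $M^p=e^x$, then $4M^{-\epsilon}=\bar g$, so Step 3 applies. Estimate (4) with $\sigma=1$ gives $\mathbb E\,\mathrm{gen}^g\le2\bar gke^x/n=8\Psi$. In (5), we have $B\le8\bar gke^x/n=32\Psi$.

Adding the two parts proves (3). ∎

### C.2 Proof of Proposition 4.3

One family of problems covers all tilts. Let $\mathcal Z=\{0\}\cup[N]$, with $\mu(0)=1-q$ and $\mu(z)=q/N$ for $z\in[N]$. Let $\pi$ be uniform on $\{0,1\}^N$, and put

$$
\ell(h,0)=\ell_0,\qquad\ell(h,z)=Mh_z\quad(z\in[N]).
$$

Let $K$ count the nonzero sample points. Unsampled coordinates remain uniform under the posterior, so

$$
\mathbb E\,\mathrm{gen}\ge qM\Big(\frac12-\mathbb P(H_{Z_1}=1\mid Z_1\ne0)-\frac n{2N}\Big). \tag{6}
$$

The estimates below do not depend on $N$, and we let $N\to\infty$.

**Negative tilt.** Put $\Delta=1-e^{-xM}$ and $\bar W=K+ne^{-x\ell_0}$, so that $W(h)\le\bar W$ for every $h$. Given $S$ with $Z_1\ne0$, changing $h_{Z_1}$ from $0$ to $1$ lowers $W(h)$ by at least $\Delta$. This multiplies the posterior weight by at most $e^{-y}$, where $y=m\Delta/\bar W$. Therefore

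$$
\frac12-\mathbb P(H_{Z_1}=1\mid S)\ge\frac12-\frac1{2+y}=\frac{m\Delta}{2(m\Delta+2\bar W)}.
$$

Jensen's inequality and (6) give

$$
\mathsf G\ge\frac{qM}2\cdot\frac{m\Delta}{m\Delta+2(1+nq+ne^{-x\ell_0})}. \tag{7}
$$

For $x\le1$, take $\ell_0=0$, $M=1/\max\{x,\eta\}$, and $q=M^{-p}$. Then $\mu\ell_h^p\le1$, $m\Delta\ge n\eta M/2$, and $\eta M\le1$. By (7),

$$
\mathsf G\ge\eta M^{1-\epsilon}/26=\Psi/26.
$$

For $1<x\le\alpha$, we have $1\le m\le n$. Take

$$
q=\max\{e^{-x},m/n\},\qquad M=\epsilon q^{-1/p},\qquad\ell_0=1-qM\ge0.
$$

The mean of $\ell_h$ is at most $1$, and its $L^p$ norm is at most $1+\epsilon\le2$. Thus Assumption 4.1 holds.

Moreover, $qM\log(1/q)=\epsilon q^{\epsilon/p}\log(1/q)\le p/e<1$, so $e^{-x\ell_0}\le q^{\ell_0}\le eq$. Since $1\le m\le nq$, the last denominator in (7) is at most $11nq$. Finally, $\Delta\ge\epsilon/2$. Hence $\mathsf G\ge\epsilon^2\Psi/44$.

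**Nonnegative tilt.** Take $\ell_0=0$, $M=8\max\{M_1,M_2\}$, and $q=M^{-p}$, so that $\mu\ell_h^p\le1$. Let $X(h)\le K$ count the sample points on which $h$ has loss $M$. The posterior weight is $e^{-T(X(h))}$, where

$$
T(j)=m\log\big(1+j(e^{xM}-1)/n\big)
$$

for $\gamma>0$, and $T(j)=\eta Mj$ for $\gamma=0$.

Put $y=2q+1/n$. We claim that $T(j)\ge2j$ on $[0,ny]$. This is clear for $\gamma=0$. For $\gamma>0$, we have

$$
\frac{2y}\eta=\frac{4q}\eta+\frac2\alpha\le4M_2+2\le6M_2,
$$

so $M\ge2M_1+2y/\eta$. With $s=2xy/\eta$, it follows that

$$
e^{xM}\ge(1+x/\eta)^2e^s\ge1+(2x/\eta)e^s.
$$

Therefore $1+y(e^{xM}-1)\ge1+se^s\ge e^s$, which means that $T(ny)\ge2ny$. The claim follows because $T$ is concave and $T(0)=0$.

Since $\pi(X=0)\ge2^{-K}$,

$$
P_S[T(X)]\le P_S[T(X)]+\mathrm{KL}(P_S\|\pi)=-\log\pi[e^{-T(X)}]\le K\log2 .
$$

Hence $P_S[X]\le(K\log2)/2$ when $K\le ny$. We always have $P_S[X]\le K/2$, because changing a coordinate from $0$ to $1$ cannot increase the weight. By Markov's inequality,

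$$
\mathbb E[K\mathbf 1\{K\le ny\}]=nq\,\mathbb P\big(\mathrm{Bin}(n-1,q)\le2nq\big)\ge nq/2 .
$$

It follows that

$$
\mathbb P(H_{Z_1}=1\mid Z_1\ne0)=\frac{\mathbb EX(H)}{nq}\le\frac12-\frac{1-\log2}4 .
$$

Since $qM\ge\Psi/8$, estimate (6) gives $\mathsf G\ge(1-\log2)\Psi/32$. ∎

### C.3 Proof of Theorem 4.4

Only the lower bound on $\mathsf G_\delta$ remains. We take $\delta_0\le1/e$, so that $t=\log(1/\delta)\in[1,n]$.

Consider first a single hypothesis whose loss is $q^{-1/p}$ with probability $q=t/(4n)$, and zero otherwise. All training losses vanish with probability at least $e^{-2nq}>\delta$. Hence

$$
\mathsf G_\delta\ge\big(t/(4n)\big)^{\epsilon/p}.
$$

This suffices when $\Psi\le n^{-\epsilon/p}$, which includes every $\gamma<-\alpha$.

Otherwise, Proposition 4.3 provides a problem in which $X=\max\{\mathrm{gen},0\}$ satisfies $\mathbb EX\ge c'\epsilon^2\Psi$. Integrating (3) gives

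$$
\mathbb EX^2\le C'(\Psi^2+n^{-2\epsilon/p})\le2C'\Psi^2.
$$

By the Paley–Zygmund inequality,

$$
\mathbb P\big(X>\tfrac12\mathbb EX\big)\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}\ge\frac{(c')^2\epsilon^4}{8C'}.
$$

Choose $\delta_0$ below this constant. Then $\mathsf G_\delta\ge c'\epsilon^2\Psi/2$. Averaging the two lower bounds completes the proof. ∎

## D Proofs and Details of Section 5

### Proof of Theorem 5.1

Put $f=1-e^{-\lambda\ell}\in[0,1]$, and let $\hat f$ be the average of $f_H$ over $\hat S$. For every $h$,

$$
\mu f_h^2\le\mu f_h^p\le(\lambda\kappa_u)^p=\rho,\qquad\tilde\mu f_h^2\le\rho+\tau,\qquad|\tilde\mu f_h-\mu f_h|\le\tau .
$$

Apply Proposition 3.1 under $\tilde\mu$, with $r=e^{\pm f}/\tilde\mu e^{\pm f_h}\in[1/e,e]$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E\exp\big(\pm n(\hat f-\tilde\mu f_H)\big)\le\exp\big(2k+n(\rho+\tau)\big).
$$

With probability at least $1-\delta$, we therefore have

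$$
|\hat f-\mu f_H|\le\rho+2\tau+\frac{2k+\log(2/\delta)}n\le3\rho .
$$

Since $\mu f_H\le\rho^{1/p}\le1/4$, both $\hat f$ and $\mu f_H$ lie in $[0,1/2]$ on this event. The map $y\mapsto-\log(1-y)$ is $2$-Lipschitz there, and it sends $\hat f$ to $\lambda\widehat R_{-\lambda}(H,\hat S)$. Lemma A.1(1) and Jensen's inequality also give

$$
\lambda R(H,\mu)-\rho\le\mu f_H\le-\log(1-\mu f_H)\le\lambda R(H,\mu).
$$

Consequently,

$$
\big|R(H,\mu)-\widehat R_{-\lambda}(H,\hat S)\big|\le\frac{7\rho}\lambda=7\kappa_u\,\rho^{\epsilon/p}.
$$

∎
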